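# Optimal penetration bounds for stochastic SIR epidemics on directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deterministic networked epidemic models, the final susceptible proportion of some subgroup is at most the reciprocal of the basic reproduction number. This paper finds the optimal asymptotic form of that principle for the exact stochastic SIR process on arbitrary weighted directed networks. Initial infectives are chosen independently with any positive probability, and the reproduction number $R$ is the ratio of the transmission rate to its exact critical value. For exponential infectious periods and $R>1$, the infimum over individuals of the probability of escaping infection is at most
$$\min\Big\{\frac1{2R-1},\ \frac{\log(R+1)+5/2}{R^2}\Big\}.$$
The worst case over all networks is $(1+o(1))R^{-2}\log R$ as $R\to\infty$, and $1-2(R-1)+O((R-1)^2)$ as $R\downarrow1$. More generally, let the total infectivity $T$ of an individual have finite mean and satisfy $\mathbb P(T\le t)\asymp t^k$ near zero. As $R\to\infty$, the worst case then has order $R^{-2k}$ for $k<1$, $R^{-2}\log R$ for $k=1$, and $R^{-k-1}$ for $k>1$. Within this class, a bound of order $1/R$ holds on every network if and only if $k\ge1/2$.

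## 1 Introduction

A reproduction number is designed to tell whether a disease can invade. Khong and Su [10] showed that it also limits how much of a population can be spared. For a broad class of networked compartmental differential equations, they bounded the limiting susceptible proportion in at least one subgroup by $1/R_0$. Such equations describe large, well-mixed subgroups. When the nodes are individuals, the epidemic is random, and one early recovery may shield everyone downstream. It is then unclear how much penetration a given distance from the threshold guarantees.

Standard comparisons do not answer this question. Deterministic and message-passing approximations overestimate infection [8, 16], so they bound the susceptible probability from below. The closest upper bound is the mean-field bound of percolation theory [1, 4]. In the form proved by Duminil-Copin and Tassion [5], it says that a cluster on a transitive graph is finite with probability at most $\beta_c/\beta$; see also [15]. This covers constant infectious periods and symmetric contacts. Random infectious periods, including those of the usual Markovian model, make the contacts of an individual dependent [9, 11].

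This paper determines the worst case over all weighted directed networks. Let $\Sigma(R)$ be the best universal upper bound on the smallest escape probability when the transmission rate is at least $R$ times its critical value. For the Markovian model we prove
$$\Sigma(R)\sim\frac{\log R}{R^2}\qquad(R\to\infty),$$
and we find the slope of $\Sigma$ at $R=1$. For infectivity with finite mean and a lower tail of order $t^k$, we prove that $\Sigma(R)$ has order $R^{-\min\{2k,k+1\}}$, with an additional logarithm exactly when $k=1$. Thus the order of the guaranteed penetration is set by how often an infected individual is almost non-infectious.

The proof starts from the boundary sum used in [5] and follows the final infected set as the transmission rate increases. If an individual is still uninfected, either two routes threaten it substantially, or a single nearly certain route has failed. The main step shows that configurations of the second kind are rarely created. The lower bounds come from explicit networks of in-degree two.

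Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 contains the central estimate. The optimal bounds are derived in Section 5 and applied to particular models in Section 6. Section 7 concludes.

## 2 Notation and preliminaries

We write $f\lesssim g$ if $f\le Kg$ for a constant $K$ that depends only on the infectivity distribution, and $f\asymp g$ if $f\lesssim g\lesssim f$.

### 2.1 Graph theory

A *network* is a finite or countable set $V$ with weights $w_{ij}\in[0,\infty)$, $w_{jj}=0$. The weight $w_{ij}$ refers to transmission from $j$ to $i$. Put $w_j(B)=\sum_{i\in B}w_{ij}$.

A family of sets $N_j\subset V$ defines a digraph with an edge from $j$ to each element of $N_j$. We write $Z\leadsto v$ if a directed path, possibly of length zero, leads from $Z$ to $v$. The following observation is used repeatedly.

**Lemma 1.** *Fix $Z,v,j$ and all $N_i$ with $i\ne j$. The indicator of $Z\leadsto v$ either does not depend on $N_j$, or equals $\mathbf 1\{N_j\cap B\neq\emptyset\}$, where $B$ is the set of nodes that reach $v$ without using an edge out of $j$.*

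*Proof.* The indicator is constant if $Z$ meets $B$ or does not reach $j$. Otherwise, a path from $Z$ to $v$ exists exactly when $j$ has an edge into $B$. ∎

### 2.2 Probability theory

We use two published inequalities. Part (i) is Harris's inequality [7]. Part (ii) is due to Latała and Oleszkiewicz [12]; the case $\alpha=2$ is the Efron–Stein inequality.

**Lemma 2.** *Let $X,Y$ be bounded nonnegative functions of finitely many independent random variables.*

*(i) If the variables are real and $X,Y$ are nonincreasing in each, then $\mathbb E XY\ge\mathbb EX\,\mathbb EY$.*

*(ii) If $\alpha\in(1,2]$ and $\mathbb E_j$ integrates out the $j$th variable, then*
$$\mathbb EX^\alpha-(\mathbb EX)^\alpha\le\sum_j\mathbb E\big[\mathbb E_jX^\alpha-(\mathbb E_jX)^\alpha\big].$$

## 3 Problem formulation

Each node $j$ has a total infectivity $T_j$, and these are independent copies of a nonnegative random variable $T$. Let $\xi_{ij}$ be further independent exponential variables of mean one. At transmission rate $\beta>0$, an infected node $j$ makes infectious contact with
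$$N_j=\{i:\xi_{ij}<\beta w_{ij}T_j\}.$$
The sets $N_j$ are independent, and for finite $B$,
$$\mathbb P(N_j\cap B=\emptyset)=L(\beta w_j(B)),\qquad L(y):=\mathbb Ee^{-yT}.\tag{1}$$
The *Markovian model* has $T$ exponential with mean one. Unequal recovery rates $\gamma_j$ are included by replacing $w_{ij}$ with $w_{ij}/\gamma_j$.

Each node is initially infected, or a *seed*, independently with probability $\varepsilon\in(0,1)$. The final infected set consists of the nodes reachable from the seeds. Let $C_i=\{j:j\leadsto i\}$ be the susceptibility set of $i$ [2]. The probability that $i$ escapes infection is
$$\bar s_i(\beta,\varepsilon)=\mathbb E(1-\varepsilon)^{|C_i|}.$$
It is nonincreasing in $\beta$, $\varepsilon$ and the weights.

Since $(1-\bar s_i)/\varepsilon\to\mathbb E|C_i|$ as $\varepsilon\downarrow0$, the gain from a small seeding to the final infection probabilities is $\chi(\beta)=\sup_i\mathbb E|C_i|$. Define
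$$\beta_c=\sup\{\beta\ge0:\chi(\beta)<\infty\},\qquad \mathcal R=\beta/\beta_c\in[0,\infty].$$
Thus $\mathcal R$ is the factor by which transmission must be reduced to reach the threshold, as for the leaky-vaccine reproduction number of [3, 6].

**Remark 3.** A family of finite networks is treated as its disjoint union, and a statement for a single finite network is given in Theorem 9. For finitely many well-mixed groups of growing size, the usual branching approximation identifies $\mathcal R$ with the spectral radius $R_0$ used in [10]. On a general network that spectral radius cannot serve: two isolated nodes joined by large weights have a large spectral radius, yet escape with probability at least $(1-\varepsilon)^2$.

The objective is to determine
$$\Sigma_T(R)=\sup\Big\{\inf_{i\in V}\bar s_i(\beta,\varepsilon)\Big\},$$
where the supremum is over all networks and rates with $\mathcal R\ge R$, and all $\varepsilon\in(0,1)$. On a vertex-transitive network all the $\bar s_i$ coincide, so $\Sigma_T$ bounds the escape probability of every individual. For the Markovian model we write $\Sigma$.

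**Assumption 4.** $\mathbb ET<\infty$, and there is $k>0$ such that $\mathbb P(T\le t)\asymp t^k$ as $t\downarrow0$.

The answer involves the function
$$\Psi_k(R)=R^{-k}\int_0^1\frac{dx}{(1+Rx)^k}.$$

## 4 Escape probabilities under a cut condition

Throughout this section $V$ is finite and $T$ has the gamma distribution of shape $k$, so that $L(y)=(1+y)^{-k}$. The seeds form a fixed set $Z$, and $v\notin Z$ is a fixed node. The transmission rate is denoted by $r\ge1$, the final infected set by $I$, and
$$s(r)=\mathbb P_r(v\notin I).$$

For $S\ni v$, let $C(S)$ be the set of nodes that reach $v$ by a path inside $S$. For $z\notin S$ put
$$g_z^r(S)=\mathbb P_r\big(N_z\cap C(S)\ne\emptyset\big),\qquad
\lambda_z^r(S)=k\,\mathbb E_r\frac{r\,w_z(C(S))}{1+r\,w_z(C(S))}.$$
Both are nondecreasing in $S$, and they coincide when $k=1$.

**Assumption 5 (cut condition).** $\sum_{z\notin S}g_z^1(S)\ge1$ whenever $v\in S\subset V\setminus Z$.

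This sum is a version of the quantity $\varphi_\beta(S)$ of [5], counting boundary nodes instead of edges.

### 4.1 Sensitivity of a single route

For $k=1$, the next lemma says that the odds of a connection grow at least in proportion to the rate. This is an analogue of the Moore–Shannon inequality [14].

**Lemma 6.** *Fix $S,z$ and write $g^r=g^r_z(S)$, $g=g^1$ and $\lambda^r=\lambda_z^r(S)$.*

*(i) If $k=1$, then $g^r\ge\Gamma_r(g):=\dfrac{rg}{1+(r-1)g}$.*

*(ii) For every $k$, we have $\lambda^r\ge k\,m(rg)$, where $m(y)=y/(k+y)$ for $k\ge1$ and $m(y)=y(1+y^k)^{-1/k}$ for $k<1$.*

*(iii) There is $K_k$ such that $g\ge1-x$ with $x\le\frac12$ implies $1-g^r\le K_k\,x\,r^{-k}g^r$.*

*Proof.* We may assume $0<g<1$. Let $f$ be the indicator of $z\leadsto v$ in the subnetwork $S\cup\{z\}$. Let $q_j$ be the probability that $f=0$ given all contact sets except $N_j$. By Lemma 1, $q_j$ is $0$, $1$, or of the form $(1+rw_j(B))^{-k}$. Differentiating the product law one factor at a time gives
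$$r\frac{dg^r}{dr}=k\sum_j\mathbb E\big[q_j(1-q_j^{1/k})\big].\tag{2}$$
Also, with $q=(1+rw_z(C(S)))^{-k}$, we have $\mathbb Eq=1-g^r$ and $\lambda^r=k\,\mathbb E(1-q^{1/k})$.

Suppose $k\ge1$. Lemma 2(ii), with $X=1-f$ and $\alpha=1+1/k$, bounds (2) below by $k(1-g^r)(1-(1-g^r)^{1/k})$. Hence $W_r=(1-g^r)^{-1/k}-1$ satisfies $rW_r'\ge W_r$, so $W_r\ge rW_1$. For $k=1$ this is (i). Jensen's inequality and $W_1\ge g/k$ give
$$\lambda^r\ge \frac{kW_r}{1+W_r}\ge k\,m(rg).$$
Under the hypothesis of (iii), $g^r\ge\frac12$ and $1-g^r\le(rW_1)^{-k}\le xr^{-k}(1-2^{-1/k})^{-k}$.

Suppose $k<1$. For $a,p\in(0,1)$ with $a+p=1$, Bernoulli's inequality gives $a^{-1/k}\ge1+p/(ka)$ and $p^{-k}\le1+ka/p$. Therefore
$$ka(1-a^{1/k})\ge\frac{kap}{p+ka}\ge p(1-p^k).$$
Use this with $a=q_j$ in (2), and apply Lemma 2(ii) with $X=f$ and $\alpha=1+k$. We obtain $r\,dg^r/dr\ge g^r-(g^r)^{1+k}$, which integrates to
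$$(g^r)^{-k}-1\le r^{-k}(g^{-k}-1).$$
Thus $\lambda^r\ge kg^r\ge k\,m(rg)$. Under the hypothesis of (iii), $g^r\ge\frac12$ and
$$1-g^r\le r^{-k}(g^{-k}-1)/k\le r^{-k}(g^{-1}-1)\le2xr^{-k}.\qquad∎$$

### 4.2 Evolution of the final infected set

For $J\subset V\setminus\{v\}$ define
$$d(J)=\min\Big\{\tfrac12,\ 1-\max_{z\in J}g_z^1(V\setminus J)\Big\},\qquad
\Lambda_r(J)=\sum_{z\in J}\lambda_z^r(V\setminus J),$$
with $d(\emptyset)=\frac12$. A small value of $d(I)$ means that a nearly certain route to $v$ has failed.

**Lemma 7.** *Let $\kappa,\omega\ge0$ be continuous on $[1,\infty)\times[0,\frac12]$ and nondecreasing in the second argument, with $\partial_x\omega$ continuous and $\omega(r,0)=0$. Suppose that*

*(a) $\Lambda_r(J)\ge\kappa(r,d(J))$ whenever $Z\subset J\subset V\setminus\{v\}$;*

*(b) $g_z^1(S)\ge1-x$ with $x\le\frac12$ implies $1-g^r_z(S)\le\omega(r,x)\,g_z^r(S)$.*

*For $1\le r\le R$ put*
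$$u(r,x)=\exp\Big(-\int_r^R\kappa(t,x)\frac{dt}t\Big),\qquad
c(r)=\int_0^{1/2}\big(u(r,x)-u(r,\tfrac12)\big)\,\partial_x\omega(r,x)\,dx.$$
*Then $s(R)\le u(1,0)$ and*
$$s(R)\le u(1,\tfrac12)+(1-s(1))\,c(1)+\int_1^Rc(r)\,(-s'(r))\,dr.\tag{3}$$

*Proof.* Set $\psi_r(J)=u(r,d(J))$ if $v\notin J$, and $\psi_r(J)=0$ otherwise.

*Step 1: a decrease of $d$ is unlikely.* Fix $J\not\ni v$. Run an epidemic at rate $r$ in $V\setminus J$, starting from a set that is independent of the contact sets there. Let $J'$ be the union of $J$ and the nodes it infects. We claim that
$$\mathbb P\big(v\notin J',\ d(J')\le x\big)\le\omega(r,x)\,\mathbb P(v\in J')\qquad\text{for }0\le x<d(J).\tag{4}$$

Reveal the contact sets of newly infected nodes one at a time, stopping if $v$ is infected. Let $D_n$ consist of $J$ and the nodes revealed in the first $n$ steps. Let $\tau$ be the first $n$ at which $v$ is uninfected and some infected, unrevealed node $\zeta$ satisfies
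$$g^1_\zeta\big(V\setminus(D_n\cup\{\zeta\})\big)\ge1-x.$$
On the event in (4), some $\zeta\in J'$ has $g_\zeta^1(V\setminus J')\ge1-x$. Since $x<d(J)$ and $g$ is monotone in the set, $\zeta\notin J$. By the same monotonicity, $\zeta$ satisfies the displayed condition just before it is revealed. Hence $\tau<\infty$ on that event.

Given the history up to $\tau$, the unrevealed contact sets have their original independent laws. By (b), the conditional probability of $v\notin J'$ is at most $\omega(r,x)$ times that of $v\in J'$. Averaging over $\{\tau<\infty\}$ proves (4).

The function $u(r,\cdot)$ is continuous and nonincreasing. On $\{v\notin J'\}$,
$$u(r,d(J'))\le u(r,d(J))+\int_0^{d(J)}\mathbf 1\{d(J')\le x\}\,(-u(r,dx)).$$
Taking expectations, using (4) and integrating by parts gives
$$\mathbb E\psi_r(J')\le\psi_r(J)\,\mathbb P(v\notin J')+c(r)\,\mathbb P(v\in J').\tag{5}$$

*Step 2: differentiation in the rate.* Let $\tilde N_z$ be an independent random set with $\mathbb P(\tilde N_z\cap B=\emptyset)=(1+rw_z(B))^{-1}$. By (1),
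$$r\,\partial_r\mathbb P_r(N_z\cap B=\emptyset)=k\big[\mathbb P_r((N_z\cup\tilde N_z)\cap B=\emptyset)-\mathbb P_r(N_z\cap B=\emptyset)\big].$$
Avoidance probabilities determine the law of a random subset of $V$ linearly, by inclusion–exclusion. Hence, for any function $\psi$,
$$r\,\partial_r\mathbb E_r\psi(I)=k\sum_z\mathbb E_r\big[\psi(I^z)-\psi(I)\big],\tag{6}$$
where $I^z$ is the final set when $N_z$ is replaced by $N_z\cup\tilde N_z$.

If $z\notin I$, then $I^z=I$. The event $\{I=J\}$ depends only on the contact sets of nodes in $J$. So, given $I=J\not\ni v$ and $z\in J$, the set $I^z$ is distributed as $J'$ in Step 1, with starting set $\tilde N_z\setminus J$. Moreover,
$$k\,\mathbb P_r(v\in I^z\mid I=J)=\lambda_z^r(V\setminus J).$$
Taking $\psi(J)=\mathbf 1\{v\notin J\}$ in (6) yields
$$-rs'(r)=\mathbb E_r[\Lambda_r(I);\,v\notin I].\tag{7}$$
By (a), this is at least $\kappa(r,0)s(r)$, which gives $s(R)\le u(1,0)$.

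*Step 3: integration.* Since $r\,\partial_ru=\kappa u$, relations (5)–(7) and (a) give
$$
\begin{aligned}
r\frac d{dr}\mathbb E_r\psi_r(I)
&\le\mathbb E_r\big[(\kappa(r,d(I))-\Lambda_r(I))\psi_r(I)+c(r)\Lambda_r(I);\,v\notin I\big]\\
&\le-r\,c(r)\,s'(r).
\end{aligned}
$$
At $r=R$ we have $\mathbb E_R\psi_R(I)=s(R)$. At $r=1$, inequality (5) with $J=\emptyset$ and starting set $Z$ gives $\mathbb E_1\psi_1(I)\le u(1,\frac12)+(1-s(1))c(1)$. Integrating proves (3). ∎

### 4.3 Bound on the escape probability

**Theorem 8.** *Under Assumption 5, $s(R)\le B_k(R)$ for all $R\ge1$, where*
$$B_1(R)=\frac{\log(R+1)+5/2}{R^2},$$
*and $B_k=K'_k\Psi_k$ for $k\ne1$, with $K_k'$ depending only on $k$.*

*Proof.* Let $F$ be increasing on $[0,\infty)$, with $F(0)=0$ and $F(y)/y$ nonincreasing. In particular $F$ is subadditive. For $Z\subset J\not\ni v$, we claim that
$$\sum_{z\in J}F\big(g_z^1(V\setminus J)\big)\ge F(1-d(J))+F(d(J)).\tag{8}$$
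If $d(J)<\frac12$, the largest argument is $1-d(J)$, and the others sum to at least $d(J)$ by Assumption 5. Subadditivity gives (8). If $d(J)=\frac12$, every argument $y$ is at most $\frac12$, so $F(y)\ge2yF(\frac12)$ and (8) follows again.

*The case $k=1$.* The function $\Gamma_r$ is concave and increasing. By Lemma 6(i) and (8), Lemma 7 applies with
$$\kappa(r,x)=\Gamma_r(1-x)+\Gamma_r(x),\qquad\omega(r,x)=\frac{x}{r(1-x)}.$$
Put $y(x)=x(1-x)$ and
$$P_r(x)=\big(1+(r-1)x\big)\big(1+(r-1)(1-x)\big)=r+(r-1)^2y(x).$$
Then $\kappa=r\,\partial_r\log P_r$, so $u(r,x)=P_r(x)/P_R(x)$. Consequently
$$\frac{u(r,x)-u(r,\frac12)}r=\frac1{P_R(x)}-\frac1{P_R(\frac12)}
+\frac{(r-1)^2}r\bigg[\frac{y(x)}{P_R(x)}-\frac{y(\frac12)}{P_R(\frac12)}\bigg].$$
The bracket is nonpositive, because $y/(R+(R-1)^2y)$ increases with $y$. Hence $c(r)\le c(1)$, and (3) gives
$$s(R)\le u(1,\tfrac12)+c(1)=\int_0^{1/2}\frac{dx}{(1-x)^2P_R(x)}
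=\int_0^1\frac{(1+t)^2\,dt}{(1+Rt)(R+t)}.$$
Here we used $\int_0^{1/2}(1-x)^{-2}dx=1$ and substituted $t=x/(1-x)$. The last integrand is at most $\frac1{R(1+Rt)}+\frac{2+t}{R^2}$, whose integral is $B_1(R)$.

*The case $k\ne1$.* By Lemma 6(ii), (iii) and (8), Lemma 7 applies with
$$\kappa(r,x)=k\,[m(r/2)+m(rx)],\qquad\omega(r,x)=K_k\,x\,r^{-k}.$$
The integral $\int_0^\infty|m(y)-\frac y{1+y}|\,\frac{dy}y$ is finite. Therefore, uniformly in $1\le r\le R$ and $x\in[0,\frac12]$,
$$u(r,x)\asymp\Big(\frac rR\Big)^k\Big(\frac{1+rx}{1+Rx}\Big)^k.$$
Since $\frac{1+rx}{1+Rx}\le\frac1{1+Rx}+\frac rR$, it follows that $c(r)\lesssim\Psi_k(R)+r^kR^{-2k}$. Also $u(1,\frac12)\asymp R^{-2k}\lesssim\Psi_k(R)$. Integration by parts in (3) now gives
$$s(R)\lesssim\Psi_k(R)+R^{-2k}\int_1^Rr^{k-1}s(r)\,dr.\tag{9}$$
The first conclusion of Lemma 7 gives $s(r)\lesssim r^{-k}$ for all $r\ge1$. Inserting this in (9) yields $s(R)\lesssim\Psi_k(R)+R^{-2k}\log R\lesssim R^{-k-\min\{k,1\}/2}$. The integral in (9) is therefore bounded by a constant depending only on $k$, and (9) gives $s(R)\lesssim\Psi_k(R)$. ∎

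## 5 Bounds on the steady state

### 5.1 Upper bound

We return to random seeding. The first result concerns a single finite network and identifies a node that is penetrated: the one most exposed at a lower transmission rate.

**Theorem 9.** *Let $T$ be gamma distributed with shape $k$.*

*(i) Let $V$ be finite, and let $\theta=\max_i(1-\bar s_i(\beta_1,\varepsilon_1))$ be attained at $v$. If $R\ge1$ and $R\varepsilon_1/\theta\le\varepsilon<1$, then $\bar s_v(R\beta_1,\varepsilon)\le B_k(R)$.*

*(ii) $\Sigma_T(R)\le B_k(R)$ for every $R>1$.*

*Proof.* (i) Rescale the weights so that $\beta_1=1$, and fix $S\ni v$. If $v$ is infected, then either $C(S)$ contains a seed, or some node $z\notin C(S)$ is infected along a path avoiding $C(S)$ and has a contact in $C(S)$. Such a node lies outside $S$.

Given $C(S)=A$, the contact sets of nodes outside $A$ are independent. Those of nodes outside $S$ are unconditioned. For $j\in S\setminus A$, conditioning $N_j$ to miss $A$ divides its remaining weights by $1+w_j(A)$. Hence the conditional probability that $z$ is infected along a path avoiding $A$ is at most $\theta$. This event does not involve $N_z$. A union bound gives
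$$\theta\le\varepsilon_1\mathbb E_1|C(S)|+\theta\sum_{z\in V\setminus S}g_z^1(S).\tag{10}$$

Put $\eta=\varepsilon_1/\theta<1$. Attach to each $i\in V$ a new node with a single edge, directed to $i$, which is present with probability $\eta$ at rate one. Let $Z$ be the set of new nodes. In the enlarged network they contribute $\eta\,\mathbb E_1|C(S)|$ to the sum in Assumption 5, so that assumption is (10) divided by $\theta$.

At rate $R$, the new nodes seed $V$ independently. The seeding probability is at most $R\eta\le\varepsilon$, by concavity of $1-L$. Theorem 8 gives the claim.

(ii) Consider any network with $\mathcal R\ge R$ and any $\varepsilon\in(0,1)$. Take $R'\in(1,R)$ and $\beta_1=\beta/R'>\beta_c$. Then $\chi(\beta_1)=\infty$. By monotone convergence, some finite subnetwork has a node with $\mathbb E|C_i|>R'/\varepsilon$ at rate $\beta_1$. For small $\varepsilon_1$, this subnetwork satisfies $\theta/\varepsilon_1>R'/\varepsilon$.

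Part (i) gives a node with escape probability at most $B_k(R')$ in the subnetwork, and hence in the whole network. Let $R'\uparrow R$. ∎

### 5.2 Upper bound near the threshold

For moderate $R$, a backward exploration gives a better estimate. The use of Harris's inequality along an exploration with random seeds follows [15].

**Theorem 10.** *For the Markovian model, $\Sigma(R)\le1/(2R-1)$ for every $R>1$.*

*Proof.* Suppose $\sigma=\inf_i\bar s_i(\beta,\varepsilon)>0$. Put
$$h=-\log(1-\varepsilon),\qquad b=\frac{1-\sigma}{2\sigma},\qquad\rho=\frac1{1+b}=\frac{2\sigma}{1+\sigma}.$$
Consider any finite network with weights $a$, at rate one, in which all escape probabilities are at least $\sigma$. For a set $A$, let $C_A=\bigcup_{i\in A}C_i$ and
$$H(A,a)=-\log\mathbb E_ae^{-h|C_A|},\qquad M(A,a)=h\,\mathbb E_{\rho a}|C_A|.$$
We prove $M\le H$ by induction on the number of pairs $(i,j)$ with $j\notin A$ and $a_{ij}>0$.

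If no $j\notin A$ has $a_j(A)>0$, both sides equal $h|A|$. Otherwise choose such a $j$ and put $t=\rho\,a_j(A)$. Define $a'$ by setting $a'_{ij}=0$ for $i\in A$ and $a'_{ij}=a_{ij}/(1+t)$ for $i\notin A$, leaving the other weights unchanged.

Under the weights $\rho a$, node $j$ contacts $A$ with probability $t/(1+t)$. Conditionally on its not doing so, the network has weights $\rho a'$. Since $a'\le a$, the induction hypothesis applies in both cases. With $H_1=H(A\cup\{j\},a)$, it gives
$$M(A,a)\le\frac{tH_1+H(A,a')}{1+t}.\tag{11}$$

Now work under the weights $a$. Let $B$ be the set of nodes that reach $A$ without an edge out of $j$, and put $Y=a_j(B\setminus A)$. Then $C_A=B\cup C_j$ if $N_j$ meets $B$, and $C_A=B$ otherwise. Neither $B$ nor $C_j$ depends on $N_j$. Define the nonnegative measure
$$d\mu=e^{H_1}\big(e^{-h|B|}-e^{-h|B\cup C_j|}\big)\,d\mathbb P_a.$$
The events that $B$ and $C_j$ contain no seed are nonincreasing in the seed indicators, the $T_i$ and the $-\xi_{il}$. Lemma 2(i) gives $e^{-H_1}\ge\sigma\,\mathbb E_ae^{-h|B|}$, so $\mu$ has mass at most $1/\sigma-1=2b$.

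Let $x=\int(1+t+Y)^{-1}d\mu$. Integrating out $N_j$, and using $a_j(A)=t+bt$, gives
$$e^{H_1-H(A,a')}=1+(1+t)x,\qquad
e^{H_1-H(A,a)}=1+\int\frac{d\mu}{1+t+Y+bt}\le1+\frac x{1+tx/2}.$$
The last step is Jensen's inequality for the concave function $y\mapsto y/(1+bty)$, together with the bound on the mass of $\mu$. By (11), it remains to show that
$$\log(1+(1+t)x)\ge(1+t)\log\Big(1+\frac x{1+tx/2}\Big).$$
Both sides vanish at $x=0$. Their derivatives in $x$ are
$$\frac{1+t}{1+(1+t)x}\qquad\text{and}\qquad\frac{1+t}{(1+x+tx/2)(1+tx/2)},$$
and the first is at least the second. This completes the induction.

Apply the result with $a=\beta w$ and $A=\{i\}$ to finite subnetworks increasing to $V$. It gives $\chi(\rho\beta)\le h^{-1}\log(1/\sigma)<\infty$. Hence $\rho\mathcal R\le1$. If $\mathcal R\ge R$, this yields $\sigma\le1/(2R-1)$. ∎

### 5.3 Extremal networks

**Theorem 11.** *(i) If $T$ is gamma distributed with shape $k$, then $\Sigma_T(R)\gtrsim\max\{R^{-2k},R^{-k-1}\}$ for $R>1$.*

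*(ii) For the Markovian model, $\Sigma(R)\ge R^{-2}$ for $R>1$, and*
$$\Sigma(R)\ge\frac{\log R-\log\log R-O(1)}{R^2}\qquad(R\to\infty).$$

*Proof.* (i) Direct the infinite binary tree towards its root. Each node has at most one outgoing edge, so the edges are independent. Give the two edges entering each node weights such that they are absent at rate one with probabilities $x$ and $1-x$. Every generation of $C_i$ then has mean size one, so $\beta_c\le1$. At rate $\beta=R$, the escape probability is at least $1-\varepsilon$ times the probability that both incoming edges are absent.

Multiplying the rate by $R$ multiplies an absence probability by at least $R^{-k}$. Choosing $x=\frac12$ and letting $\varepsilon\downarrow0$ gives $\Sigma_T(R)\ge R^{-2k}/4$. Alternatively, give the second edge weight $1/R$. Then $x=1-(1+1/R)^{-k}\asymp1/R$, and $\Sigma_T(R)\ge2^{-k}xR^{-k}$.

(ii) On the same tree with unit weights, $\beta_c=1$. At rate $R$, the set $C_i$ is a branching process with $\mathrm{Bin}(2,R/(1+R))$ offspring. Its extinction probability is $R^{-2}$, and $\bar s_i$ tends to this value as $\varepsilon\downarrow0$.

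To gain the logarithm, replace every node of the binary tree by a block of $n$ nodes $c_1,\dots,c_n$. Call $c_n$ the output of the block, and denote the outputs of its two child blocks by $c_0$ and $z$. Set
$$h_l=\sum_{p=2}^{l+1}\frac1p,\qquad \Delta=\frac n{R(R+2n)},\qquad
\delta=\frac{\Delta}{\sum_{l=1}^n1/h_l},\qquad\delta_l=\frac\delta{h_l}.$$
Thus $\sum_l\delta_l=\Delta<1$. For $l=1,\dots,n$, include

- an edge from $c_{l-1}$ to $c_l$, called link $l$, whose weight makes it absent with probability $\delta_l$ at rate $R$;
- an edge from $z$ to $c_l$ of weight $1/R$.

The links are independent of each other and of $N_z$.

*Threshold.* At rate one, link $l$ is absent with probability at most $R\delta_l$. All links are therefore present with probability at least $1-R\Delta=(R+n)/(R+2n)$. Node $z$ contacts the block with probability $n/(R+n)$. Hence
$$\mathbb P_1(c_0\leadsto c_n)+\mathbb P_1(z\leadsto c_n)\ge\frac{R+n}{R+2n}\Big(1+\frac n{R+n}\Big)=1.$$
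Different blocks use independent contact sets. So, at every depth, the expected number of outputs that reach the root output is at least one. Thus $\beta_c\le1$.

*Escape.* Take $\beta=R$ and fix a node $c_j$, $1\le j\le n$. For $1\le l\le j$, consider the event that link $l$ is absent, links $l+1,\dots,j$ are present, and $z$ contacts none of $c_l,\dots,c_j$. These events are disjoint, and on each of them $|C_{c_j}|\le n$. Since $\delta_l\ge\delta_j$,
$$\bar s_{c_j}\ge(1-\varepsilon)^n(1-\Delta)\sum_{l=1}^j\frac{\delta_l}{j-l+2}
\ge(1-\varepsilon)^n(1-\Delta)\,\delta_jh_j.$$
As $\delta_jh_j=\delta$ for every $j$, letting $\varepsilon\downarrow0$ gives $\Sigma(R)\ge(1-\Delta)\delta$.

Finally, $h_l=\log l+O(1)$ gives $\sum_{l\le n}1/h_l=n/(\log n+O(1))$. With $n=\lfloor R/\log R\rfloor$,
$$(1-\Delta)\delta=(1-\Delta)\frac{\log n+O(1)}{R^2(1+2n/R)}=\frac{\log R-\log\log R+O(1)}{R^2}.\qquad∎$$

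The logarithm comes from the dependence between the contacts of $z$. It misses $l$ consecutive nodes with probability $1/(l+1)$, so failed links at every scale contribute to the escape probability.

### 5.4 The optimal bounds

**Theorem 12.** *(i) For the Markovian model and every $R>1$,*
$$\frac1{R^2}\le\Sigma(R)\le\min\Big\{\frac1{2R-1},\ \frac{\log(R+1)+5/2}{R^2}\Big\}<\frac1R.$$
*Moreover,*
$$\lim_{R\to\infty}\frac{R^2\,\Sigma(R)}{\log R}=1,\qquad
\Sigma(R)=1-2(R-1)+O((R-1)^2)\quad(R\downarrow1).$$

*(ii) Under Assumption 4, as $R\to\infty$,*
$$\Sigma_T(R)\asymp\Psi_k(R)\asymp
\begin{cases}R^{-2k},&k<1,\\ R^{-2}\log R,&k=1,\\ R^{-k-1},&k>1.\end{cases}$$

*Proof.* Part (i), and part (ii) for a gamma variable $G$ of shape $k$, follow from Theorems 9–11.

For general $T$, the formula $L(y)=\int_0^\infty e^{-t}\,\mathbb P(T\le t/y)\,dt$ gives $L(y)\asymp y^{-k}$ as $y\to\infty$. The function $(L(y)^{-1/k}-1)/y$ is positive and continuous, and tends to $\mathbb ET/k$ as $y\downarrow0$. It therefore lies between constants $0<a_1\le a_2<\infty$, that is,
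$$(1+a_2y)^{-k}\le L(y)\le(1+a_1y)^{-k}\qquad(y\ge0).$$

We now use Kuulasmaa's comparison argument [11]. By Lemma 1 and (1), lowering the Laplace transform of the infectivity at one node cannot lower any probability $\mathbb P(Z\leadsto v)$. Replace the laws one node at a time in finite subnetworks, and pass to the limit. Every such probability for $T$ at rate $\beta$ then lies between its values for $G$ at rates $a_1\beta$ and $a_2\beta$.

The same comparison follows for $1-\bar s_i$ and for $\chi$. In particular $\beta_c^G/a_2\le\beta_c^T\le\beta_c^G/a_1$, and so
$$\Sigma_G(a_2R/a_1)\le\Sigma_T(R)\le\Sigma_G(a_1R/a_2).$$
Both outer terms have order $\Psi_k(R)$. ∎

## 6 Application to epidemic models

### 6.1 Compartmental models

Suppose an infected individual moves through finitely many transient stages of a Markov chain before permanent removal. Each stage has a nonnegative infectiousness, and the stage parameters are common to all individuals. Then $T$ is the integral of infectiousness along the chain, and it has finite mean.

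Let $k$ be the least number of visits to infectious stages on a possible route from infection to removal. If $k\ge1$, Assumption 4 holds with this $k$. Indeed, given the route, $T$ is a sum of at least $k$ independent exponential variables with rates from a fixed finite set. With positive probability it is a sum of exactly $k$.

**Example 13 (SIR).** A non-infectious latent stage does not change $T$, so Theorem 12(i) covers both the SIR model and the usual SEIR model. At $\mathcal R=3$ it gives the bound $1/5$ in place of $1/3$. At $\mathcal R=15$ it gives less than $0.024$ in place of $1/15$.

**Example 14 (SEIR with an infectious exposed stage).** If every case passes through two infectious stages, then $k=2$. The worst-case escape probability has order $R^{-3}$.

**Example 15 (SAIR).** Suppose asymptomatic and symptomatic cases both transmit, and removal is possible after only one of these stages. Then $k=1$ and the order is $R^{-2}\log R$.

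If instead a fraction $p\in(0,1)$ of cases never transmits, no universal bound tends to zero. On a $D$-ary tree directed towards its root, with unit weights and $D(1-p)>1$, we have $\beta_c<\infty$. Yet $\bar s_i\ge(1-\varepsilon)p^D$ at every rate.

### 6.2 Overdispersed infectivity

Superspreading is commonly modelled by gamma-distributed infectivity with a small shape parameter $k$ [13]. By Theorem 12(ii), $\Sigma_T(R)=O(1/R)$ if and only if $k\ge\frac12$. For $k<\frac12$, there are networks and seeding levels for which every individual escapes with probability exceeding $1/\mathcal R$ by an arbitrarily large factor.

## 7 Conclusion

For stochastic SIR epidemics with independent seeding, the distance from the exact threshold guarantees a level of penetration on every network. In the Markovian case, the optimal bound on the smallest escape probability is asymptotic to $R^{-2}\log R$ and has slope $-2$ at the threshold. Under Assumption 4, its order for large $R$ is determined by the lower-tail exponent of the infectivity.

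The extremal networks used here are directed, and those that produce the logarithm have strongly unequal weights. The optimal orders for symmetric or vertex-transitive networks may be smaller and remain open. So does the exact value of $\Sigma(R)$ at intermediate $R$.
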